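# A Sharp Le Cam Type Bound for Adversarial Learning and Its Attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Bello and Honorio extended Le Cam's bound to an adversary who moves the data distribution by at most $\beta$ in total variation. Their bound adds an unspecified term $\delta\ge0$ to the classical one. We determine this term for every pair of distributions, and we show that the resulting bound is attained for all convex hypotheses. At any fixed nontrivial error level, the minimax error with $n$ observations is $\Phi(-z)+O(1/(n\beta))$, where $z$ is a rescaled Hellinger distance between the contaminated hypotheses. No regularity condition is needed, and the order of the remainder is optimal. As consequences, we obtain the asymptotically best model-free lower bound on $\delta$, and the minimax confidence radius of every bounded linear functional on every convex model, up to a factor $1+O(1/(n\beta))$.

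## 1 Introduction

Training data may be altered before a learner sees them. Xu, Bello and Honorio [1] model this by drawing $n$ observations from a distribution within total variation (TV) distance $\beta$ of the true one. Their main result, Theorem 2 of [1], bounds the minimax risk from below by
$$\frac{d(\theta(P_1),\theta(P_2))}{4}\Big(\int\min(p_1^n,p_2^n)+\delta\Big).$$
The only lower bound given for $\delta$ is zero, and there is no matching estimator.

Sharper results come from two lines of work. The first is exact but needs special structure. Huber [2] found a least favourable pair for two TV balls, and later minimax confidence limits for a location parameter [3]. Huber and Strassen [4] extended the testing result to 2-alternating capacities; general convex hypotheses need not have such a pair. Rieder [5] obtained Gaussian limits for smooth parametric families with $\beta\asymp n^{-1/2}$.

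The second line is general but loses constant factors. Chen, Gao and Ren [6] combine the clean risk with a modulus of continuity. Vallinayagam, Pensia and Jog [7] compare robust sample complexities up to constants. For convex hypotheses, the tests of Le Cam and Birgé [8, 9] and of Goldenshluger, Juditsky and Nemirovski [10] guarantee error $2\sqrt{E(1-E)}$ when the optimal error is $E$. For linear functionals, two-point bounds are tight up to constant factors [11–13].

We show that under contamination these losses can be removed. Our contributions are the following.

1. **The value of the bound.** For every model and every pair $P_1,P_2$, the risk is at least $d(\theta(P_1),\theta(P_2))\,(\Phi(-z)-C/(n\beta))$ (Theorem 1).
2. **Attainment.** For arbitrary convex hypotheses, a test attains this error up to $O(1/(n\beta))$ when $z$ is bounded away from zero, and up to $O(1/\sqrt{n\beta})$ in all cases (Theorem 2). The order $1/(n\beta)$ is optimal (Proposition 3).
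3. **A model-free $\delta$.** A clean affinity $2\Phi(-x)$ always increases to at least $2\Phi(-(x-2\beta\sqrt n)_+)-o(1)$, and this is sharp (Theorem 3).
4. **Estimation.** The two-point bound gives the minimax confidence radius of a linear functional with relative error $O(1/(n\beta))$ (Theorem 4).

The saddle-point formulation we use comes from [10, 12], and the clipping of likelihood ratios from [2]. Removing skewness by a cubic transformation is a classical device [14]. We add two ingredients. One is a model-free bound on the optimal statistic. The other is a second-order tail inequality that holds whatever variance and skewness the adversary gives that statistic.

## 2 A Brief Review of the Minimax Framework and Le Cam's Lemma

All distributions have densities with respect to one arbitrary $\sigma$-finite measure. We write $Qf=\int f\,dQ$, and $\Phi,\varphi$ for the standard normal distribution function and density. Unless stated otherwise, $C$ and $c$ denote positive absolute constants. Procedures may be randomized.

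Fix $\beta\in(0,1)$, and put
$$k=n\beta,\qquad B(P)=\{Q:\mathsf{TV}(Q,P)\le\beta\}.$$
For a family $\mathcal P$ and a parameter $\theta$ with values in a metric space $(\Theta,d)$, the risk studied in [1] is
$$\mathcal R=\inf_{\hat\theta}\ \sup_{P\in\mathcal P,\ Q\in B(P)}\mathbb E_{Q^n}\,d(\hat\theta,\theta(P)).$$

A distribution $Q$ lies in $B(P)$ exactly when
$$Q=(1-\beta)S+\beta H\quad\text{for distributions }S,H\text{ with }(1-\beta)S\le P.\tag{1}$$
Indeed, if $Q\in B(P)$, take $S$ proportional to $\min(P,Q)$. The converse is immediate.

Call a nonempty set *contaminated* if it has the form $\{(1-\beta)S+\beta H:S\in\mathcal S,\ H\text{ arbitrary}\}$. By (1), every union $\bigcup_{P\in\mathcal P}B(P)$ is contaminated, and it is convex when $\mathcal P$ is.

Let $\rho(Q_1,Q_2)=\int\sqrt{q_1q_2}$ and $z(Q_1,Q_2)=\sqrt{-2n\log\rho(Q_1,Q_2)}$. For sets $\mathcal Q_1,\mathcal Q_2$, with $Q_j$ ranging over $\mathcal Q_j$, define
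$$z=\inf z(Q_1,Q_2),\qquad A=\sup\int\min(q_1^n,q_2^n),\qquad E=\inf_\Psi\max_{j}\sup_{Q_j}Q_j^n(\Psi\ne j),$$
where $\Psi$ ranges over tests with values in $\{1,2\}$. Note that $z/\sqrt n$ depends only on the laws of a single observation.

**Lemma 1 (Le Cam).** *We have $E\ge A/2$. If $P_1,P_2\in\mathcal P$ and $\mathcal Q_j=B(P_j)$, then $\mathcal R\ge d(\theta(P_1),\theta(P_2))\,A/2$.*

*Proof.* The two losses sum to at least $1$ for a test, and to at least $d(\theta(P_1),\theta(P_2))$ for an estimator. Integrate against $\min(q_1^n,q_2^n)$. ∎

Thus the bound of [1] holds with $1/2$ in place of $1/4$ and with $\delta=A-\int\min(p_1^n,p_2^n)$. It remains to evaluate $A$ and to decide when $A/2$ is attained.

## 3 On the Exact Statistical Limits of Adversarial Learning

We start with two propositions. The first says that contamination makes the contribution of each observation uniformly small. The numbers $a_j$ in it are needed only for Theorem 4.

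**Proposition 1.** *For $j=1,2$, let $\mathcal C_j$ be a nonempty convex set of pairs $(Q,a)$, with $a$ in a bounded interval. Assume that each $(Q,a)\in\mathcal C_j$ has a representation $Q=(1-\beta)S+\beta H$ such that $((1-\beta)S+\beta H',a)\in\mathcal C_j$ for every distribution $H'$. Let*
$$\gamma=\sup\{\log\rho(Q_1,Q_2)+a_1+a_2:\ (Q_j,a_j)\in\mathcal C_j\}.$$
*Take a maximizing sequence along which $\rho(Q_1,Q_2)\to\rho=e^{-z^2/(2n)}$. Then there is a measurable $\psi$ with the following properties.*

*(i) $\frac12\log Q_1e^{\psi}+\frac12\log Q_2e^{-\psi}+a_1+a_2\le\gamma$ on $\mathcal C_1\times\mathcal C_2$.*

*(ii) Along a subsequence, $q_1e^\psi-\sqrt{q_1q_2}$ and $q_2e^{-\psi}-\sqrt{q_1q_2}$ tend to zero in $L^1$.*

*(iii) $|\psi|\le z/\sqrt k$.*

*Proof.* Let $F$ be the left side of (i), and let $J(\psi)$ be its supremum over $\mathcal C_1\times\mathcal C_2$. The function $F$ is concave in $(Q_1,a_1,Q_2,a_2)$. It is convex and weak\* lower semicontinuous in $\psi\in L^\infty$, because $\log Qe^\psi=\sup_R\{R\psi-\mathrm{KL}(R\|Q)\}$. Proposition 4 in the appendix gives
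$$\min_{|\psi|\le b}J(\psi)=\sup\ \min_{|\psi|\le b}F .$$
Clipping $\frac12\log(q_2/q_1)$ at $\pm b$ makes both $Q_1e^\psi$ and $Q_2e^{-\psi}$ at most $\rho(Q_1,Q_2)+e^{-b}$. Since $a_1+a_2$ is bounded, the displayed value is at most $\gamma+o(1)$ as $b\to\infty$.

Let $M$ and $m$ be the essential supremum and infimum of $\psi$. Concentrating the two free components near these values gives
$$J(\psi)\ge\log\beta+(M-m)/2+\inf(a_1+a_2).$$
A minimizer has $J(\psi)\le J(0)<\infty$, so its oscillation is bounded independently of $b$. Adding a constant to $\psi$ does not change $J$. Hence the minimum is the same for all large $b$, and a minimizer satisfies (i).

By Cauchy–Schwarz and (i),
$$\rho(Q_1,Q_2)^2\le Q_1e^\psi\cdot Q_2e^{-\psi}\le e^{2(\gamma-a_1-a_2)} .\tag{2}$$
Both ends tend to $\rho^2$ along the maximizing sequence. After passing to a subsequence and adding a constant to $\psi$, each factor in the middle tends to $\rho$. Therefore
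$$\int\big(\sqrt{q_1}\,e^{\psi/2}-\sqrt{q_2}\,e^{-\psi/2}\big)^2\to0 .$$
This gives (ii) by Cauchy–Schwarz. It also gives $\|\sqrt{q_1}e^\psi-\sqrt{q_2}\|_2\to0$, and hence $Q_1(e^\psi-1)^2\to2(1-\rho)$.

Write $Q_1=(1-\beta)S+\beta H$ as in the assumption. The second inequality in (2) survives any replacement of $H$, and it is asymptotically tight. This forces $He^\psi\to e^M$. By Jensen's inequality,
$$2(1-\rho)\ge\limsup\ \beta H(e^\psi-1)^2\ge\beta(e^M-1)^2 .$$
Thus $M\le e^M-1\le\sqrt{2(1-\rho)/\beta}\le z/\sqrt k$. The same argument for $Q_2$ bounds $-m$. Changing $\psi$ on a null set gives (iii). ∎

For two convex contaminated sets we take $a_j=0$. Inserting the maximizing sequence in one argument of (i) and using (ii), we obtain
$$|\psi|\le\frac z{\sqrt k},\qquad Q_1e^\psi\le e^{-z^2/(2n)},\qquad Q_2e^{-\psi}\le e^{-z^2/(2n)}\qquad\text{for all }Q_j\in\mathcal Q_j.\tag{3}$$

Markov's inequality turns (3) into the classical error bound $e^{-z^2/2}$. The next proposition replaces this by $\Phi(-z)$, although (3) fixes neither the variance nor the skewness of $\psi$. Let
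$$w(x)=x+x^3/6,$$
and let $U$ be the symmetric random variable of Proposition 5(b), independent of everything else.

**Proposition 2.** *There is an absolute constant $L\ge1$ with the following property. Let $\varepsilon>0$ and $L\varepsilon\le z\le1/(L\varepsilon)$. Let $\xi_1,\dots,\xi_n$ be independent, with $|\xi_i|\le\varepsilon$ and $\mathbb Ee^{z\xi_i}\le e^{-z^2/(2n)}$. Then*
$$\Pr\Big[\sum_iw(\xi_i)+\varepsilon U\ge0\Big]\le\Phi(-z)+\frac{C\varepsilon^2}{\min(z,1)} .$$

*Proof.* The constants below do not depend on $L$, which is chosen last.

*Step 1: the mean.* Let $\mu_i,s_i^2,\kappa_i$ be the first three cumulants of $\xi_i$. Jensen's inequality gives $\mu_i\le0$, so
$$\mathbb Ew(\xi_i)=\mu_i+(\kappa_i+3\mu_is_i^2+\mu_i^3)/6\le\mu_i+\kappa_i/6 .$$
The exponential moment condition and Proposition 5(a) give
$$\sum\mu_i\le-\frac z2-\frac z2\sum s_i^2-\frac{z^2}6\sum\kappa_i+C\varepsilon^2z^3\sum s_i^2 .$$

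Put $Y_i=w(\xi_i)-\mathbb Ew(\xi_i)$, so that $|Y_i|\le4\varepsilon$. The difference $Y_i-(\xi_i-\mu_i)$ is bounded by $\varepsilon^3/3$ and has $L^2$ norm at most $\varepsilon^2s_i/2$. Hence
$$\mathbb EY_i^2=s_i^2(1+O(\varepsilon^2)),\qquad \mathbb EY_i^3=\kappa_i+O(\varepsilon^3s_i^2).$$
Let $\sigma^2=\sum\mathbb EY_i^2$ and $\kappa=\sum\mathbb EY_i^3$. Using $\varepsilon\le z$, we get
$$-\sum\mathbb Ew(\xi_i)\ge D:=\frac{z(1+\sigma^2)}2+\frac{(z^2-1)\kappa}6-C\varepsilon^2(z+z^3)\sigma^2 .$$
Since $|\kappa|\le4\varepsilon\sigma^2$, $\varepsilon z\le1$ and $\varepsilon(1+z^2)\le2z/L$, for large $L$ we have
$$\Big|D-\frac{z(1+\sigma^2)}2\Big|\le C\varepsilon(1+z^2)\sigma^2\le\frac{z\sigma^2}4 .\tag{4}$$
It suffices to bound $p=\Pr[\sum Y_i+\varepsilon U\ge D]$. Set $u=(\sigma+1/\sigma)/2\in[1,\infty]$. By (4), $D\ge z/4$ and $D/\sigma\ge zu/2$.

*Step 2: variance far from one.* Apply Bernstein's inequality to $\sum Y_i$ and Chebyshev's inequality to $\varepsilon U$, both at level $D/2$. This gives
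$$p\le e^{-z^2u^2/64}+e^{-cz/\varepsilon}+C\varepsilon^2/z^2\le e^{-z^2u^2/64}+C\varepsilon^2/z^2 .$$
Fix $u_0\ge2$ such that $e^{-x^2u_0^2/64}\le\Phi(-x)/2$ for all $x\ge1$. Suppose $u\ge u_0/\min(z,1)$. If $z\ge1$, the claim follows at once. If $z<1$, then $p\le\Phi(-1)/2+C/L^2\le\Phi(-z)$ for large $L$.

*Step 3: the case $u<u_0/\min(z,1)$.* With $y=D/\sigma$, Proposition 5(b) gives
$$p\le\Phi(-y)+\frac\kappa{6\sigma^3}(y^2-1)\varphi(y)+C\varepsilon^2u^2 .$$
Expand the first term to first order around $zu$, and the second to order zero. We have $|y-zu|\le C\varepsilon(1+z^2)u$ by (4), and $|\kappa|/\sigma^3\le8\varepsilon u$. The derivatives involved are $O((1+z^2)^{-2})$ on $[z/2,\infty)$. Hence
$$p\le\Phi(-zu)+\frac{\kappa\,\varphi(zu)}{6\sigma^2}\Big[\frac{z^2u^2-1}\sigma-(z^2-1)\sigma\Big]+C\varepsilon^2u^2 .$$

The bracket vanishes at $\sigma=1$; this is the purpose of the cubic term in $w$. Precisely, let $\eta=\sqrt{u^2-1}=|\sigma-1/\sigma|/2$. The bracket equals $z^2\eta^2/\sigma+(1-z^2)(\sigma-1/\sigma)$, so its absolute value is at most $C\eta(1+z^2u^2)$. Also,
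$$\Phi(-z)-\Phi(-zu)\ge z(u-1)\varphi(zu)\ge \frac{z\eta^2}{2u}\varphi(zu).$$
Therefore
$$p-\Phi(-z)\le\varphi(zu)\Big[C\varepsilon\eta(1+z^2u^2)-\frac{z\eta^2}{2u}\Big]+C\varepsilon^2u^2 .$$

If $u\le u_0$, maximizing over $\eta$ bounds the last bracket by $C\varepsilon^2(1+z^2)^2/z$, and the claim follows. Otherwise $z<1$ and $u_0<u<u_0/z$. Then $u/2\le\eta\le u$, $\varphi(zu)\ge\varphi(u_0)$ and $\varepsilon u\le u_0/L\le1$. The right side is then at most $u(C\varepsilon-cz)$, which is negative for large $L$. ∎

We can now evaluate the Le Cam bound.

**Theorem 1.** *For any two convex contaminated sets,*
$$A\ge2\Phi(-z)-\frac C{n\beta}.$$
*In particular, for every family $\mathcal P$ and all $P_1,P_2\in\mathcal P$, with $z$ computed for $B(P_1)$ and $B(P_2)$,*
$$\mathcal R\ge d(\theta(P_1),\theta(P_2))\Big(\Phi(-z)-\frac C{n\beta}\Big).$$

*Proof.* If $z=0$, then $A=1$. If $k<2$ or $z^2>k$, the claim is trivial. Otherwise put $b=z/\sqrt k\le1$ and apply Proposition 1.

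Along a further subsequence, the law of $\psi$ under the density proportional to $\sqrt{q_1q_2}$ converges weakly to a law on $[-b,b]$. Let $X,X_1,\dots,X_n$ be i.i.d. with this law, and let $T=\sum X_i$. By (ii), $q_1$ and $q_2$ differ from $\sqrt{q_1q_2}\,e^{-\psi}$ and $\sqrt{q_1q_2}\,e^{\psi}$ by $o(1)$ in $L^1$. Taking limits with $n$ fixed,
$$\mathbb Ee^{X}=\mathbb Ee^{-X}=e^{z^2/(2n)},\qquad A\ge e^{-z^2/2}\,\mathbb Ee^{-|T|}.\tag{5}$$

Let $m,\sigma^2,\kappa$ be the first three cumulants of $T$. On $[-1,1]$ we have $x^2/2\le\cosh x-1\le0.55x^2$ and $|\sinh x-x|\le|x|^3/5$. With (5), these yield
$$z^2/2\le\sigma^2\le z^2\big(1+z^2/(2n)\big),\qquad|m|+|\kappa|\le Cbz^2.\tag{6}$$

Now use $e^{-|x|}=\frac1\pi\int e^{itx}(1+t^2)^{-1}dt$. By Proposition 5(c), replacing the characteristic function of $T-m$ by
$$g(t)=e^{-\sigma^2t^2/2}(1+\kappa(it)^3/6)$$
changes $\mathbb Ee^{-|T|}$ by at most $Cb^2/\sigma$. The terms of first order in $m$ and $\kappa$ are imaginary, so
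$$\big|\mathrm{Re}(e^{itm}g(t))-e^{-\sigma^2t^2/2}\big|\le(m^2t^2+|\kappa m|t^4)e^{-\sigma^2t^2/2}.$$
For a standard normal $N$, it follows from (6) that
$$\mathbb Ee^{-|T|}\ge\mathbb Ee^{-\sigma|N|}-Cb^2(z^{-1}+z+z^3).$$

The function $\sigma\mapsto\mathbb Ee^{-\sigma|N|}$ is decreasing and 1-Lipschitz. It equals $2e^{z^2/2}\Phi(-z)$ at $\sigma=z$, and $\sigma\le z+z^3/(4n)$. Hence
$$A\ge2\Phi(-z)-Ce^{-z^2/2}(z+z^3+z^5)/k\ge2\Phi(-z)-C/k.$$
The bound on $\mathcal R$ follows from Lemma 1. ∎

**Theorem 2.** *For any two convex contaminated sets,*
$$\Phi(-z)-\frac C{n\beta}\ \le\ \frac A2\ \le\ E\ \le\ \Phi(-z)+C\min\Big\{\frac1{n\beta\min(z,1)},\ \frac1{\sqrt{n\beta}}\Big\}.$$
*The upper bound also holds when, under hypothesis $j$, the observations are independent with different laws in $\mathcal Q_j$.*

*Proof.* Only the last inequality remains, and we may assume $k\ge1$. Take $\psi$ from (3) and put $\varepsilon=k^{-1/2}$.

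If $z<L\varepsilon$, toss a fair coin. The excess over $\Phi(-z)$ is at most $z\le\min(L\varepsilon,L^2\varepsilon^2/z)$.

If $z>1/(L\varepsilon)$, decide by the sign of $\sum\psi(x_i)$. By (3), each error is at most $e^{-z^2/2}\le2L^2\varepsilon^2$.

Otherwise, choose hypothesis 2 when
$$\sum_i w(\psi(x_i)/z)+\varepsilon U\ge0.$$
Proposition 2 bounds the error under hypothesis 1. Since $w$ is odd and $U$ is symmetric, it also bounds the error under hypothesis 2. In this range $\varepsilon^2/\min(z,1)\le\varepsilon$. ∎

**Remark 1.** Suppose $\theta$ takes two values at distance $\Delta$, each on a convex subfamily of $\mathcal P$. Then $\Delta A/2\le\mathcal R\le\Delta E$, so Theorem 2 determines the risk of [1] itself.

One aim of [1] is to reuse existing Le Cam calculations and treat the adversary separately. The next theorem does this using only the clean affinity. Let
$$G(a)=\min\{1,\ 2\Phi(\Phi^{-1}(a/2)+2\beta\sqrt n)\}\quad\text{for }0<a\le1,$$
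and let $G(a)=0$ for $a\le0$.

**Theorem 3.** *Let $P_1,P_2$ be arbitrary, let $a=\int\min(p_1^n,p_2^n)$, and let $\mathcal Q_j=B(P_j)$. Then*
$$a+\delta=A\ \ge\ G(a-Cn^{-1/6})-Cn^{-1/6}.$$
*For all $x,t>0$, there are pairs with $\beta=t/\sqrt n$ for which $a\to2\Phi(-x)$ and $A-G(a)\to0$.*

*Proof.* Write $z_\beta$ for $z$ at budget $\beta$. We first show that
$$z_{\beta_0+h}\le(z_{\beta_0}-2h\sqrt n)_+ .\tag{7}$$
Take $Q_1,Q_2$ within the budget $\beta_0$, with $\rho=\rho(Q_1,Q_2)>0$. Let $\tau=\mathsf{TV}(Q_1,Q_2)$ and $s=\sqrt{1-\rho^2}$, so that $\tau\le s$.

If $\tau\le2h$, move both distributions to their average. Otherwise move each a fraction $h/\tau$ toward the other, and put $\lambda=1-2h/\tau$. With $v=2\sqrt{q_1q_2}/(q_1+q_2)$, Jensen's inequality shows that the new value of $\rho$ is
$$\int\sqrt{1-\lambda^2+\lambda^2v^2}\ \frac{q_1+q_2}2\ \ge\ \sqrt{1-\lambda^2s^2}.$$
So the new value of $s$ is at most $\lambda s\le s-2h$. Now $z(Q_1,Q_2)=\sqrt{-n\log(1-s^2)}$, and $\sqrt{-\log(1-s^2)}/s$ is increasing and at least 1. This proves (7).

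Let $\beta_0=n^{-2/3}$. If $\beta\le\beta_0$, then $A\ge a\ge G(a)-Cn^{-1/6}$. Otherwise Theorem 2 at budget $\beta_0$ gives $2\Phi(-z_{\beta_0})\ge a-Cn^{-1/6}$. Theorem 1 and (7) give $A\ge G(2\Phi(-z_{\beta_0}))-Cn^{-1/6}$. Since $G$ is nondecreasing, the bound follows.

For sharpness, take Bernoulli distributions with means $(1\mp x/\sqrt n)/2$. The central limit theorem gives $a\to2\Phi(-x)$. The closest contaminated pair moves each mean inward by $\beta$, until they meet, so $z_\beta\to(x-2t)_+$. Apply Theorem 2. ∎

**Remark 2.** The adversarial term is thus at least a positive constant when $\beta\asymp n^{-1/2}$ and $a$ stays away from 0 and 1. The estimate $\delta\le2\beta$ in Remark 2 of [1] requires a budget on the joint law $Q^n$. It fails for a budget on $Q$.

We turn to estimation, using the criterion of Huber [3]. For a real parameter $\theta$ and $\alpha\in(0,1/2)$, let $r_\alpha$ be the infimum of those $r$ for which some estimator satisfies
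$$Q^n(\hat\theta>\theta(P)+r)\le\alpha\quad\text{and}\quad Q^n(\hat\theta<\theta(P)-r)\le\alpha$$
for all $P\in\mathcal P$ and $Q\in B(P)$. Let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$, and define the two-point modulus
$$\omega(z)=\sup\{\theta(P_2)-\theta(P_1):\ P_j\in\mathcal P,\ Q_j\in B(P_j),\ z(Q_1,Q_2)\le z\}.$$

**Theorem 4.** *Let $\mathcal P$ be convex, and let $\theta$ be bounded and affine. There is a constant $C_\alpha$, depending only on $\alpha$, such that for $n\beta\ge C_\alpha$,*
$$\Big|r_\alpha-\frac{\omega(\zeta_\alpha)}2\Big|\le\frac{C_\alpha}{n\beta}\,\big(\omega(\zeta_\alpha)-\omega(0)\big).$$

*Proof.* Since $-\log\rho$ is jointly convex, $K\mapsto\omega(\sqrt{2K})$ is concave and nondecreasing. It is therefore enough to show that, for large $k$,
$$\omega(\zeta_\alpha-C_\alpha/k)\le2r_\alpha\le\omega(\zeta_\alpha+C_\alpha/k).$$

*Lower bound.* Suppose $r$ is achievable and $2r<\omega(z)$. Choose a pair in the definition of $\omega(z)$ whose parameters differ by more than $2r$. Comparing $\hat\theta$ with their midpoint gives a test with both errors at most $\alpha$. By Theorem 1, $\alpha\ge\Phi(-z)-C/k$. This is false for $z=\zeta_\alpha-C_\alpha/k$.

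*Upper bound.* Fix $z\in[\zeta_\alpha,\zeta_\alpha+1]$, and put $\omega=\omega(z)$, $K=z^2/2$ and $\rho=e^{-K/n}$. Let $s\ge0$ be a supergradient of the concave function above at $K$.

If $s=0$, then $\omega=\sup\theta-\inf\theta$, because any two balls contain a pair with $\rho(Q_1,Q_2)\ge\beta$. A constant estimator then has error at most $\omega/2$.

If $s>0$, apply Proposition 1 with
$$\mathcal C_j=\{(Q,(-1)^j\theta(P)/(sn)):P\in\mathcal P,\ Q\in B(P)\}.$$
The supergradient inequality gives $\gamma\le\omega/(sn)-K/n$. A sequence approaching the supremum that defines $\omega$ shows that equality holds, and along it $\rho(Q_1,Q_2)\to\rho$. We obtain $\psi$ with $|\psi|\le b:=z/\sqrt k$.

The left side of (i) is a sum of one term for each argument. Hence there is a constant $t_0$ such that, with $t(v)=t_0+2v/(sn)$,
$$Qe^{\psi-t(\theta(P)+\omega/2)}\le\rho,\qquad Qe^{-\psi+t(\theta(P)-\omega/2)}\le\rho\tag{8}$$
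for all $P\in\mathcal P$ and $Q\in B(P)$.

Put $\varepsilon=3/\sqrt k$. Let $\hat\theta$ be the unique zero of the decreasing function
$$v\mapsto\sum_iw\Big(\frac{\psi(x_i)-t(v)}z\Big)+\varepsilon U .$$
Let $t'=\min\{t(\theta(P)+\omega/2),\,2b\}$ and $\xi_i=(\psi(x_i)-t')/z$. If $\hat\theta>\theta(P)+\omega/2$, then $\sum w(\xi_i)+\varepsilon U\ge0$.

By (8), $t'\ge-b$, so $|\xi_i|\le\varepsilon$. Moreover $\mathbb Ee^{z\xi_i}\le\rho$. This is (8) when $t'<2b$. When $t'=2b$, it follows from $e^{-b}\le\rho$, which holds for $z\le\sqrt k$.

For large $k$, Proposition 2 now bounds the probability of overshooting by $\Phi(-z)+C/(k\min(z,1))$. Undershooting is symmetric. Taking $z=\zeta_\alpha+C_\alpha/k$ makes both probabilities at most $\alpha$. ∎

## 4 Applications

Theorem 4 reduces a minimax problem with $n$ observations to a calculation with one. We carry this out for two models and then consider other adversaries.

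### 4.1 Canonical learning problems

**Lemma 2 (Mean estimation).** *Let $\mathcal P$ consist of all densities on $[-1,1]$, for a reference measure with atoms at $\pm1$. Let $\theta$ be the mean. If $\beta\le1/4$ and $n\beta\ge C_\alpha$, then*
$$r_\alpha=2\beta+\frac{\zeta_\alpha}{\sqrt n}+O_\alpha\Big(\frac1{\beta n^{3/2}}\Big).$$

*Proof.* Two means differ by at most
$$2\,\mathsf{TV}(P_1,P_2)\le4\beta+2\sqrt{1-\rho(Q_1,Q_2)^2}.$$
Mirror-image pairs on $\{-1,1\}$ attain this bound whenever it is at most 2. Thus $\omega(z)=2\min\{1,\,2\beta+\sqrt{1-e^{-z^2/n}}\}$. Apply Theorem 4. ∎

For the value of a Lipschitz density at a point, Liu and Gao [15] obtained the order $n^{-1/3}+\sqrt\beta$ under Huber contamination. We give the exact constant under TV contamination, including the transition between the two terms.

**Lemma 3 (Density estimation).** *Let $\mathcal P$ be the $\Lambda$-Lipschitz densities on $\mathbb R$ bounded by $M$, where $M^2<\Lambda$. Let $\theta(P)=p(0)$. If $\beta\to0$ and $n\beta\to\infty$, then*
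$$r_\alpha=(1+o(1))\big(\sqrt{\Lambda\beta}+h_n/2\big),$$
*where $h_n>0$ solves $h^3/3+2\sqrt{\Lambda\beta}\,h^2=4M\Lambda\zeta_\alpha^2/n$.*

*Proof.* For $h>0$, let $\Delta=2\sqrt{\Lambda\beta}+h$, $g(x)=(\Delta-2\Lambda|x|)_+$ and $f=\min(g,h)$. Then
$$\int(g-f)=2\beta,\qquad I(h):=\int f^2=\frac{h^3/3+2\sqrt{\Lambda\beta}\,h^2}\Lambda .$$

Suppose $p_2(0)-p_1(0)=\Delta$, $Q_j\in B(P_j)$ and $z(Q_1,Q_2)\le z$. Since $p_2-p_1\ge g$ on the support of $g$,
$$Q_2f-Q_1f\ge\int gf-2\beta h=I(h).$$
By Cauchy–Schwarz,
$$I(h)^2\le\int(\sqrt{q_2}-\sqrt{q_1})^2\cdot2(Q_1f^2+Q_2f^2)\le\frac{4z^2}n\big(MI(h)+\beta h^2\big).$$
As $\beta h^2\le I(h)\sqrt{\Lambda\beta}/2$, we get $I(h)\le(4M+o(1))z^2/n$.

Conversely, fix $M'<M$. Take a trapezoidal density $p_0$ of height $M'$ that is flat near 0 and has slopes smaller than $\Lambda$. For $h=o(1)$, set
$$p_j=p_0+\frac{(-1)^j}2\Big(g-p_0\int g\Big),\qquad q_j=p_0+\frac{(-1)^j}2\Big(f-p_0\int f\Big).$$
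For large $n$ we have $P_j\in\mathcal P$ and $Q_j\in B(P_j)$. Also $p_2(0)-p_1(0)=(1-o(1))\Delta$, and
$$z(Q_1,Q_2)^2\le(1+o(1))\,nI(h)/(4M').$$

Let $M'\uparrow M$. Since $I(h)/h^2$ is increasing, the two bounds give $\omega(\zeta_\alpha)=(1+o(1))(2\sqrt{\Lambda\beta}+h_n)$. Apply Theorem 4. ∎

### 4.2 Types of adversarial noise

Huber's neighbourhood $\{(1-\beta)P+\beta H\}$ of a convex family is convex and contaminated, so Theorem 2 applies to it directly. Convexity can be dropped when each observation has its own law, as in Remark 1 of [1].

**Lemma 4 (Noise that varies between observations).** *Let $\mathcal N_1,\mathcal N_2$ be arbitrary nonempty sets of distributions. Under hypothesis $j$, let the observations be independent, each with its own law in $\bigcup_{P\in\mathcal N_j}B(P)$. Then the minimax error satisfies the bounds of Theorem 2, with $\mathcal Q_j$ the convex hull of this union.*

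*Proof.* The convex hull of a contaminated set is contaminated, so Theorem 2 gives the upper bound. For $Q\in\mathcal Q_j$, the law $Q^n$ is a mixture of permitted product laws. This gives the lower bound. ∎

For example, $\mathcal N_j$ may consist of a non-Gaussian $P_j$ convolved with each of the Gaussian or uniform noises considered in [1].

## 5 Discussion

The quantity $n\beta$ is the expected number of observations that the adversary may replace. The next result shows that Le Cam's bound is not uniformly attained unless $n\beta\to\infty$, and that our remainder has the right order.

**Proposition 3.** *For every $k>0$ and all large $n$, there are $P_1,P_2$ such that, with $\beta=k/n$ and $\mathcal Q_j=B(P_j)$,*
$$1/2\le z\le3\qquad\text{and}\qquad E-A/2\ge c/(1+k).$$

*Proof.* Let $\lambda_1$ be the larger of $k$ and a large absolute constant, and let $\sqrt{\lambda_2}-\sqrt{\lambda_1}\in[1,2]$. Take Bernoulli distributions with means $(\lambda_1-k)/n$ and $(\lambda_2+k)/n$. By monotonicity of the likelihood ratio, $A$ and $z$ are attained at the means $\lambda_1/n$ and $\lambda_2/n$.

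As $n\to\infty$, we have $z\to\sqrt{\lambda_2}-\sqrt{\lambda_1}$, and the counts converge in TV to Poisson laws $\pi_1,\pi_2$. It suffices to prove the gap for these laws. Their log-likelihood ratio at $x$ is
$$(x-\tau)\log(\lambda_2/\lambda_1),\qquad \tau=\int_0^1\lambda_1^{1-t}\lambda_2^t\,dt .$$

We have $\lambda_1/(2\lambda_2)\le\partial\tau/\partial\lambda_2\le1/2$. So, for some integer $j$, there is an interval of permitted $\lambda_2$ of length at least 1 on which $\tau\in[j-3/4,\,j-1/4]$. On this interval the Bayes test $\Psi^*$ is fixed. Its first error $e_1$ is constant. Its second error $e_2$ decreases at rate $\pi_2(j-1)\ge c/\sqrt{\lambda_1}$, by Stirling's formula. We can therefore choose $\lambda_2$ with $|e_1-e_2|\ge c/\sqrt{\lambda_1}$.

Every integer is at distance at least $1/4$ from $\tau$. Hence $|\pi_1-\pi_2|\ge\eta(\pi_1+\pi_2)$ everywhere, with $\eta=c/\sqrt{\lambda_1}\le1$. Identify a test with its probability of choosing hypothesis 2. Any test $\Psi$ with errors $e_1',e_2'$ satisfies
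$$e_1'+e_2'-(e_1+e_2)=\sum|\pi_1-\pi_2|\,|\Psi-\Psi^*|\ge\eta\,|(e_1'-e_2')-(e_1-e_2)| .$$
Adding $|e_1'-e_2'|$ gives
$$2\max(e_1',e_2')\ge e_1+e_2+\eta|e_1-e_2|\ge e_1+e_2+c/\lambda_1.$$
Since $e_1+e_2$ is the limit of $A$, the claim follows. ∎

The remainder in Theorem 2 is additive, so the theorem says little about errors far below $1/(n\beta)$. The proof still identifies their exponent over a wide range. For $z^2\le k$, (3), (5), (6) and Jensen's inequality give
$$\tfrac12\exp\big(-z^2/2-Cz-Cz^3/\sqrt k\big)\le E\le e^{-z^2/2}.$$
Hence $\log E\sim-z^2/2$ whenever $z\to\infty$ and $z^2=o(n\beta)$.

## 6 Concluding Remarks

We evaluated the adversarial term in the bound of [1] and showed that the resulting bound is attained for convex hypotheses and for linear functionals on convex models. Contamination itself supplies the uniform smallness that a Gaussian approximation needs, which is why no regularity assumption appears.

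Two questions remain open. We do not know whether the factor $1/\min(z,1)$ in Theorem 2 is necessary. Also, Theorem 4 concerns confidence limits, and it does not determine the exact constant for the expected absolute or squared error of a continuous parameter.

## Supplementary Material

## A Propositions

**Proposition 4 ([16]).** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Suppose $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$, and concave in $y$. Then $\min_x\sup_yF=\sup_y\min_xF$.*

The following estimates use standard Fourier methods [17]. We prove the uniform form that we need.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. Let $Y_1,\dots,Y_n$ be independent and centred, with $|Y_i|\le h$.*

*(a) For complex $\lambda$ with $|\lambda|\le c_0/h$,*
$$\log\mathbb Ee^{\lambda Y_i}=\frac{\lambda^2}2\mathbb EY_i^2+\frac{\lambda^3}6\mathbb EY_i^3+O(|\lambda|^4h^2\,\mathbb EY_i^2).$$

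*For the next two parts, let $\sigma^2=\sum\mathbb EY_i^2>0$ and $\kappa=\sum\mathbb EY_i^3$. Let $f$ be the characteristic function of $\sum Y_i$, and let $g(t)=e^{-\sigma^2t^2/2}(1+\kappa(it)^3/6)$.*

*(b) Let $U$ be independent of the $Y_i$, with density proportional to $(\sin(c_0x/16)/x)^4$. Then $U$ has finite variance, and for every $y$,*
$$\Big|\Pr\Big[\sum Y_i+\frac{hU}4\ge\sigma y\Big]-\Phi(-y)-\frac\kappa{6\sigma^3}(y^2-1)\varphi(y)\Big|\le\frac{Ch^2}{\sigma^2}.$$

*(c) If the $Y_i$ are identically distributed and $n\ge2$, then $\int|f(t)-g(t)|\,t^{-2}dt\le Ch^2/\sigma$.*

*Proof.* For (a), expand the exponential and then the logarithm. Both $\mathbb EY_i^4$ and $(\mathbb EY_i^2)^2$ are at most $h^2\mathbb EY_i^2$.

Let $T=c_0/h$. For $|t|\le T$, part (a) gives $f(t)=e^{-\sigma^2t^2/2+v}$, where $v=\kappa(it)^3/6+O(h^2\sigma^2t^4)$. For small $c_0$ we have $|v|\le Ch\sigma^2|t|^3\le\sigma^2t^2/4$. Hence, on this range, $|f(t)|\le e^{-\sigma^2t^2/4}$ and
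$$|f(t)-g(t)|\le Ch^2(\sigma^2t^4+\sigma^4t^6)e^{-\sigma^2t^2/4}\le Ch^2t^2e^{-\sigma^2t^2/8}.\tag{9}$$
For $|t|>T$ we have $h|t|>c_0$, so $|g(t)|$ alone satisfies the last bound in (9).

For (b), the density of $U$ is $O(x^{-4})$, so its variance is finite. The characteristic function $\chi$ of $hU/4$ vanishes outside $[-T,T]$ and satisfies $|1-\chi(t)|\le Ch^2t^2$. Thus $|f\chi-g|$ satisfies the last bound in (9) for all $t$. By Fourier inversion, the difference in (b) is at most
$$\int|f\chi-g|\,|t|^{-1}dt\le Ch^2/\sigma^2.$$

For (c), it remains to bound $\int_{|t|>T}|f|\,t^{-2}dt$. Let $f_*(t)=|\mathbb Ee^{itY_1}|^{2\lfloor n/2\rfloor}$. This is a nonnegative characteristic function, with $|f|\le f_*\le|f|^{1/2}$. The tent $\ell(t)=(1-|t|/T)_+$ has a nonnegative Fourier transform. Therefore, for every $t_0$,
$$\int f_*(t)\ell(t-t_0)\,dt\le\int f_*(t)\ell(t)\,dt\le C/\sigma .$$
So the integral of $|f|$ over any interval of length $T$ is at most $C/\sigma$. Summing over the intervals $\pm[jT,(j+1)T]$ with $j\ge1$ gives
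$$\int_{|t|>T}|f|\,t^{-2}dt\le \frac{C}{\sigma T^2}\le \frac{Ch^2}\sigma.\qquad∎$$
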